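# The Worst-Case Size of Shannon-type Linear Programs for Functional Dependence Structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thakor, Chan and Grant found the minimal set of Shannon-type inequalities under functional dependence constraints. For $n$ variables and $N$ closed sets, it has at most $Nn^2$ members. We ask how much can be saved by a linear program that admits all constrained entropy functions and implies this set, but may use auxiliary variables and non-Shannon inequalities. For every fixed integer $k\ge6$ and all large $n$, we construct a structure with $N\le n^k$ for which every such program needs at least $Nn^{2-52/k}$ inequalities. Conversely, for large $n$ and $N\le n^k$, the minimal set has at most $Nn^{2-1/(4k+5)}$ members. Hence the worst-case size is $n^{k+2-\Theta(1/k)}$, with or without auxiliary variables. We also give a family whose minimal set has $N^{1.836\ldots+o(1)}$ members and whose smallest program has $N^{\log_23+o(1)}$ inequalities.

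## I. Introduction

Computer proofs of information inequalities, and the LP bound for network coding, require optimization over the cone of polymatroids [1]. Functional dependencies make this cone smaller, since only closed sets of variables need a coordinate. Thakor, Chan and Grant [2] determined which inequalities remain necessary, and later included full conditional independence constraints [3]. Guo, Yeung and Gao [4] remove redundant inequalities by symbolic computation. Jing, Guo, Xie and Yuan [5] recently derived and counted the minimal sets for exact-repair regenerating codes.

In these works, minimal means that no inequality can be deleted. This leaves room for a much smaller linear program, because a polyhedron with many facets can be a projection of one with few [6]. For converse proofs one may also replace the cone by any smaller polyhedron that still contains the entropy functions. For structures with polynomially many closed sets, we know of no earlier lower bound on such programs beyond the dimension $N-1$. The minimal set gives the upper bound $Nn^2$. In this paper we show that the upper bound is nearly the truth in the worst case, and we determine the order of the possible saving in its exponent.

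Our lower bounds use the standard method of weighted rectangle covers [6], [7]. The closest use of it that we know is by Aprile et al. [8]. They weight the flags of a projective plane to bound the extension complexity of a bipartite stable set polytope, gaining a logarithmic factor over the dimension. The gains here are polynomial.

Section II recalls the minimal set. Section III defines the programs considered and states three theorems, which are proved in Sections IV–VI. Section VII discusses their scope and some open questions.

## II. Background

### A. Closed sets

Let $\mathcal V$ be a set of $n$ variables. A *polymatroid* is a monotone submodular function $h$ on the subsets of $\mathcal V$ with $h(\emptyset)=0$. It satisfies the *functional dependency* $X\to Y$ if $h(X\cup Y)=h(X)$. A *structure* $\Phi$ is a set of such dependencies. Let $\Gamma_\Phi$ be the cone of polymatroids satisfying $\Phi$, and let $\Gamma^*_\Phi\subseteq\Gamma_\Phi$ be the set of entropy functions satisfying $\Phi$. Logarithms are to base 2.

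A set $C$ is *closed* if $X\subseteq C$ implies $Y\subseteq C$ for every $X\to Y$ in $\Phi$. Let $N$ be the number of closed sets, and let $\mathrm{cl}(X)$ be the least closed superset of $X$. Every $h\in\Gamma_\Phi$ satisfies
$$h(\emptyset)=0,\qquad h(X)=h(\mathrm{cl}(X))\quad\text{for all }X.\tag{1}$$

A *cover* of a closed set $C$ is a minimal closed set $A\supsetneq C$. We then call $(C,A)$ a *covering pair*. Intersections of closed sets are closed, so the differences $A\setminus C$ for distinct covers of $C$ are disjoint. In particular, the number $\Delta(C)$ of covers is at most $n$.

### B. The minimal set

In this language, Theorem 1 of [2] says that $\Gamma_\Phi$ is described irredundantly by (1) and the following inequalities.

- Type 1: $I(A;B|C)\ge0$, for each closed $C$ and each unordered pair of distinct covers $A,B$ of $C$.
- Type 2: $H(A|C)\ge0$, for each closed $C$ whose only cover is $A$.

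Their number $m(\Phi)$ satisfies
$$m(\Phi)\le n\sum_C\Delta(C)\le Nn^2.\tag{2}$$

## III. Main results

**Definition 1 (Formulation).** A *formulation* for $\Phi$ is a finite system of affine equations and inequalities in $h$ and auxiliary real variables, whose projection $P$ onto $h$ satisfies
$$\Gamma^*_\Phi\subseteq P\subseteq\Gamma_\Phi .$$
Its *size* is its number of inequalities. Equations and variables are not counted. Let $r(\Phi)$ be the least size of a formulation.

Clearly $r(\Phi)\le m(\Phi)$. A lower bound on $r(\Phi)$ applies in particular to exact extended formulations of $\Gamma_\Phi$. We use the rectangle method in the following form.

**Proposition 1 (Rectangle bound).** Let $\sigma_e$, $e\in E$, be finitely many linear forms that are nonnegative on $\Gamma_\Phi$. For each $e$, let $h_e$ be a random member of $\Gamma^*_\Phi$, taking finitely many values, with $\Pr[\sigma_e(h_e)>0]\ge\gamma$. Suppose that every $R\subseteq E$ satisfies
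$$\sum_{e\in R}\Pr[\sigma_{e'}(h_e)>0\text{ for all }e'\in R]\le M.\tag{3}$$
Then $r(\Phi)\ge\gamma|E|/M$.

*Proof.* Let $g_1,\dots,g_r\ge0$ be the inequalities of a formulation. Each $\sigma_e$ has minimum $0$ on its feasible set, since $0\in\Gamma^*_\Phi$. By linear programming duality, $\sigma_e=\sum_i\lambda_{ei}g_i$ on that set, with all $\lambda_{ei}\ge0$. Put $R_i=\{e:\lambda_{ei}>0\}$.

Suppose $h\in\Gamma^*_\Phi$ and $\sigma_e(h)>0$. At a feasible point projecting to $h$, some $g_i$ with $e\in R_i$ is positive. Then $\sigma_{e'}(h)>0$ for every $e'\in R_i$. Summing (3) over $R_1,\dots,R_r$ therefore gives $\gamma|E|\le rM$. ∎

**Theorem 1 (Lower bound).** Fix an integer $k\ge6$ and let $n$ be sufficiently large. For every $N_0$ with $n^k\le N_0\le2^{n/2}$, there is a structure $\Phi$ on $n$ variables with $N_0/2<N\le N_0$ closed sets and
$$r(\Phi)\ge Nn^{2-52/k}.$$
Each of its dependencies has at most $k/2+1$ variables on the left.

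The exponent in Theorem 1 tends to 2 as $k$ grows. The next theorem shows that, when $N\le n^k$, a loss of order $1/k$ is necessary.

**Theorem 2 (Size of the minimal set).** Fix an integer $k\ge1$ and let $n$ be sufficiently large. Every structure $\Phi$ on $n$ variables with $N\le n^k$ closed sets satisfies
$$m(\Phi)\le Nn^{2-1/(4k+5)}.$$

**Corollary 1.** Fix an integer $k\ge6$ and let $n$ be sufficiently large. Over structures with $n$ variables and at most $n^k$ closed sets,
$$\tfrac12n^{k+2-52/k}\le\max r(\Phi)\le\max m(\Phi)\le n^{k+2-1/(4k+5)}.$$

For an individual structure, $r$ can be much smaller than $m$. The following family shows this, and also gives a stronger lower bound in terms of $N$ alone.

**Theorem 3 (Union structures).** Let $\Phi_s$ have one variable for each $s$-subset of $[3s]=\{1,\dots,3s\}$. Its dependencies are $\{a,b\}\to c$ for all distinct $a,b,c$ with $c\subseteq a\cup b$. As $s\to\infty$, it has $N=\Theta(8^s)$ closed sets, and
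$$\Omega(27^s/s)\le r(\Phi_s)\le O(s\,27^s).$$
Thus $r(\Phi_s)=N^{\log3+o(1)}$, whereas $m(\Phi_s)=N^{\frac23\log\frac{27}4+o(1)}$. The two exponents are $1.584\ldots$ and $1.836\ldots$.

## IV. Proof of Theorem 1

We first build a structure from polynomial interpolation and study monotone Boolean functions on it. Secret sharing then turns two such functions into an entropy function on two copies of the structure.

### A. The interpolation structure

Put $t=\lfloor k/2\rfloor\ge3$ and $s=\lfloor(n/8)^{1/(t+1)}\rfloor$. Choose a prime $q$ with $s^t\le q\le2s^t$, so that $sq\le n/4$. Constants in this section may depend on $t$.

Let $\alpha_1,\dots,\alpha_s\in\mathbb F_q$ be distinct. A *point* is a polynomial over $\mathbb F_q$ of degree at most $t$. The *graph* of a point $a$ is
$$\hat a=\{(i,a(\alpha_i)):i\in[s]\}.$$
The structure $\Psi$ has variable set $[s]\times\mathbb F_q$ and two kinds of dependencies.

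- Any two variables with the same first coordinate determine all variables.
- Any $t+1$ variables with distinct first coordinates determine the unique graph containing them.

The closed sets are the whole set, the graphs, and the sets of at most $t$ variables with distinct first coordinates. For large $n$, their number satisfies
$$N_1=1+q^{t+1}+\sum_{i\le t}\binom siq^i\le2q^{t+1}\le4(sq)^t\le n^t.\tag{4}$$

For a $t$-subset $I\subseteq[s]$, let $g_I(x)=\prod_{i\in I}(x-\alpha_i)$. A *line* will always mean a set of points of the form $\ell=a+\mathbb F_qg_I$. Distinct lines have at most one common point. To $\ell$ we associate the closed set $\hat\ell=\{(i,a(\alpha_i)):i\in I\}$. Then $\hat\ell\subset\hat b$ if and only if $b\in\ell$.

A *flag* is a pair $(\ell,a)$ with $a\in\ell$. The set $E_1$ of flags has size $\binom stq^{t+1}$.

We say that a pair $(I,J)$ of $t$-subsets *represents* a point $v$ if $v=\lambda g_I+\mu g_J$ for some nonzero $\lambda,\mu$.

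**Lemma 1.** For large $s$, the $\alpha_i$ can be chosen so that every nonzero point is represented by at most $K$ pairs, where $K=O(s^6)$ is a positive integer.

*Proof.* Choose the $\alpha_i$ independently and uniformly. They are distinct with probability at least $1-s^2/q=1-o(1)$.

Call a sequence of pairs *fresh* if each pair uses at least seven indices that occur in no earlier pair. Fix $v\ne0$ and a fresh sequence. Consider one pair $(I,J)$ in it, and condition on the $\alpha_i$ used by earlier pairs. By symmetry we may assume that $J$ contains four new indices. Fix four, and suppose $u$ of them lie in $I$.

If $(I,J)$ represents $v$, the $u$ corresponding values $\alpha_i$ are roots of $v$. This has probability at most $(t/q)^u$. Now expose all $\alpha_i$ with $i\in I$. The other $4-u$ values must be roots of a nonzero polynomial $v-\lambda g_I$, for one of at most $q$ values of $\lambda$. This has probability at most $q(t/q)^{4-u}$. Hence $(I,J)$ represents $v$ with conditional probability at most $t^4/q^3$.

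There are at most $s^{2t}\le q^2$ pairs. So the probability that some $v\neq0$ is represented by every pair of some fresh sequence of length $t+2$ is at most
$$q^{t+1}\,q^{2(t+2)}\,(t^4/q^3)^{t+2}=t^{4t+8}/q=o(1).$$

Fix distinct $\alpha_i$ for which this does not happen. Given $v\ne0$, take a maximal fresh sequence of pairs representing it. This sequence uses at most $2t(t+1)$ indices. Every pair representing $v$ uses at most six further indices, so there are $O(s^6)$ such pairs. ∎

### B. Random monotone functions

Let $f$ be a monotone $\{0,1\}$-valued function on sets of variables of $\Psi$. We say that $f$ *cuts* the flag $(\ell,a)$ if $f(\hat\ell)=0$ and $f(\hat a)=1$. Put $T=\lceil\log|E_1|\rceil$.

**Lemma 2.** For each flag $e$ there is a random monotone function $f_e$ that always cuts $e$, such that every $R\subseteq E_1$ satisfies
$$\sum_{e\in R}\Pr[f_e\text{ cuts every flag of }R]\le M_1:=13K^2T^2.\tag{5}$$

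*Proof.* Fix $e=(\ell,a)$. Call a point *near* if it lies on a line through $a$ other than $\ell$, and *far* otherwise. Thus $a$ is near and the other points of $\ell$ are far. Call a line *eligible* if it differs from $\ell$ and contains a near point. These notions depend on $e$.

We claim that a far point $b$ lies on at most $K$ eligible lines. Let $b+\mathbb F_qg_J$ be eligible. It contains a point $a+\lambda g_I$ with $a+\mathbb F_qg_I\ne\ell$, so $b-a=\lambda g_I+\mu g_J$ for some $\mu$. If $\lambda$ or $\mu$ were zero, then $b$ would be near. Hence $(I,J)$ represents $b-a$, and Lemma 1 gives the claim.

Mark each eligible line independently with probability $1/(2K)$. Set $f_e(X)=1$ if and only if $X$ contains $\hat a$, or contains $\hat\ell'$ for a marked line $\ell'$. Then $f_e$ cuts $e$. If it cuts a flag $(\ell',b)$, then $\ell'$ is unmarked, and either $b=a$ or $b$ lies on a marked line.

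Now fix $R$, and let $B$ be the set of points occurring in its flags. Call $e\in R$ *harmless* if at least one of the following holds with respect to $e$.

(a) At least $2KT$ of the lines occurring in $R$ are eligible.

(b) $B$ contains $T$ far points, no two of which lie on a common eligible line.

In case (a), all these lines are unmarked with probability at most $(1-\frac1{2K})^{2KT}\le2^{-T}$. In case (b), each of the $T$ points lies on a marked line with probability at most $1/2$, and these events are independent. Thus each harmless flag contributes at most $2^{-T}$ to (5), and together they contribute at most 1.

Call the remaining flags of $R$ *critical*. It suffices to show that there are at most $12K^2T^2$ of them.

Suppose $e_0=(\ell_0,a_0)$ is critical. We use the notions relative to $e_0$ to cover $B$ by lines. A near point of $B$ lies on a line occurring in $R$, and this line is eligible or equals $\ell_0$. Since (a) fails, $2KT$ lines cover the near points of $B$.

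Next take a maximal set of far points of $B$ with no two on a common eligible line. Since (b) fails, it has fewer than $T$ members. All other far points of $B$ lie on eligible lines through these members. Adding one line through each member, we cover the far points by at most $(K+1)T\le2KT$ lines. Hence $B$ is covered by at most $4KT$ lines.

Let $\ell^*$ be one of these lines. We count the critical flags $(\ell,a)$ with $a\in\ell^*$, in two cases.

1. Suppose one of them, $e$, has $\ell=\ell^*$. Relative to $e$, the points of $B\cap\ell^*$ other than $a$ are far, and no two lie on a common eligible line. Since (b) fails, $|B\cap\ell^*|\le T$. So at most $T$ flags of $R$ have line $\ell^*$.
2. Suppose one of them, $e$, has $\ell\ne\ell^*$. Relative to $e$, every point of $\ell^*$ is near. The flags $(\ell',b)\in R$ with $b\in\ell^*$ and $\ell'\ne\ell^*$ have distinct lines, each eligible or equal to $\ell$. Since (a) fails, there are at most $2KT$ such flags.

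Each covering line therefore accounts for at most $3KT$ critical flags. The total is at most $12K^2T^2$. ∎

### C. From monotone functions to entropies

The next lemma is the secret sharing scheme of Ito, Saito and Nishizeki [9], applied to closed sets.

**Lemma 3.** Let $f$ be monotone with $f(\emptyset)=0$. From a bit $\xi$ and independent randomness, one can generate variables satisfying $\Psi$ with the following property for every closed $C$. If $f(C)=1$, the variables in $C$ determine $\xi$. If $f(C)=0$, their joint distribution does not depend on $\xi$.

*Proof.* Take a bit $b_F$ for each closed $F$ with $f(F)=0$, uniformly subject to $\sum_Fb_F=\xi$ modulo 2. Let the variable $x$ be the tuple $(b_F:x\notin F)$. A set $X$ then holds exactly the bits $b_F$ with $X\not\subseteq F$. Every $F$ is closed, so the dependencies hold. If $f(C)=1$, then $C$ holds every bit, by monotonicity. If $f(C)=0$, then $C$ misses $b_C$, and the bits it holds are jointly uniform for either value of $\xi$. ∎

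Let $\Phi$ consist of two disjoint copies of $\Psi$, on variable sets $\mathcal V_1$ and $\mathcal V_2$, together with a set $U$ of $j=\lfloor\log(N_0/N_1^2)\rfloor$ unconstrained variables. By (4), $0\le j\le n/2$, so at most $n$ variables have been used. Make each remaining variable equivalent to one fixed variable of $\mathcal V_1$. Then $N=2^jN_1^2$ lies in $(N_0/2,N_0]$.

We apply Proposition 1 to the triples $(e_1,e_2,Z)$, where $e_i=(\ell_i,a_i)$ is a flag of the $i$th copy and $Z\subseteq U$. The forms are
$$\sigma_{e_1,e_2,Z}=I(\hat a_1;\hat a_2\mid\hat\ell_1,\hat\ell_2,Z).$$

For the triple $(e_1,e_2,Z)$, draw $f_1=f_{e_1}$ and $f_2=f_{e_2}$ independently. For each outcome, let $h$ be the entropy function of the following variables. A bit $\xi_1$ and the variables in $Z$ are independent uniform bits, and $\xi_2$ is the sum of all these bits modulo 2. Each variable in $U\setminus Z$ equals $\xi_1$. The variables of $\mathcal V_i$ are generated from $\xi_i$ and $f_i$ by Lemma 3, with independent randomness for $i=1,2$. Then $h\in\Gamma^*_\Phi$.

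We evaluate the form of an arbitrary triple $(e_1',e_2',Z')$ at $h$. If $Z'\not\subseteq Z$, then $Z'$ reveals $\xi_1$. If $Z'\subsetneq Z$, then $\xi_1$ and $\xi_2$ are independent given $Z'$. In both cases $\mathcal V_1$ and $\mathcal V_2$ are independent given $Z'$, and the form vanishes.

If $Z'=Z$, each $\xi_i$ determines the other given $Z$. Lemma 3 then gives
$$I(C_1;C_2|Z)=f_1(C_1)f_2(C_2)$$
for closed sets $C_1,C_2$ of the two copies. By the chain rule,
$$\sigma_{e_1',e_2',Z}(h)=\big(f_1(\hat a_1')-f_1(\hat\ell_1')\big)\big(f_2(\hat a_2')-f_2(\hat\ell_2')\big).$$
So the form is positive exactly when $Z'=Z$ and $f_i$ cuts $e_i'$ for both $i$. In particular, we may take $\gamma=1$.

For a set $R$ of triples, the sum in (3) is zero unless all triples have the same $Z$. In that case it is at most the product of the sums (5) for the two projections of $R$ onto flags. Hence (3) holds with $M=M_1^2$, and Proposition 1 gives
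$$\frac{r(\Phi)}N\ge\left(\frac{|E_1|}{N_1M_1}\right)^2\ge\left(\frac{\binom st}{2M_1}\right)^2=\Omega\!\left(\frac{s^{2t-24}}{\log^4s}\right)=\Omega\!\left(\frac{n^{2-26/(t+1)}}{\log^4n}\right).$$
Since $t+1>k/2$, this is at least $n^{2-52/k}$ for large $n$. Theorem 1 is proved.

## V. Proof of Theorem 2

By (2), it suffices to bound the average number of covers. We first pass to a family of small sets with many covering pairs. We then show that such a family must be large.

**Definition 2 (System).** A *$w$-system* consists of a nonempty finite family $\mathcal G$ of sets of size at most $w$, and a set $\mathcal E$ of pairs $(C,A)$ of its members with $C\subsetneq A$, such that:

(i) for each $C$, the differences $A\setminus C$ with $(C,A)\in\mathcal E$ are pairwise disjoint;

(ii) for each $A$, the sets $C$ with $(C,A)\in\mathcal E$ are pairwise incomparable.

Its *density* is $|\mathcal E|/|\mathcal G|$.

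Any collection of covering pairs satisfies (i) and (ii).

### A. Passing to small sets

The splitting step below follows the usual inductive proof of the edge-isoperimetric inequality for the cube.

**Lemma 4.** Suppose a structure with $N\ge2$ closed sets has $DN$ covering pairs, where $D\ge2\log N$. Then there is a $w$-system with at most $N$ members and density at least $D/4$, where $w=32n^2(\log N)/D^2$.

*Proof.* Put $Q=D/(2\log N)$, so that $1\le Q\le n$. For a family $\mathcal F$ of closed sets, let $p(\mathcal F)$ count the covering pairs of the structure with both members in $\mathcal F$. Choose a minimal nonempty family satisfying
$$p(\mathcal F)\ge|\mathcal F|\,(D/2+Q\log|\mathcal F|).\tag{6}$$
One exists, because the family of all closed sets satisfies (6). Write $F=|\mathcal F|$ and $Z=\bigcap\mathcal F$.

We claim that every $x\notin Z$ lies in fewer than $F/Q$ members of $\mathcal F$. Otherwise, split $\mathcal F$ into the $F_1\ge F/Q$ sets containing $x$ and the $F_0\ge1$ other sets. By (i), at most $F_0$ covering pairs join the two parts. Also,
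$$F_0\le Q\min(F_0,F_1)\le Q\,(F\log F-F_0\log F_0-F_1\log F_1).$$
Both parts violate (6) by minimality. Adding these bounds shows that $\mathcal F$ violates (6), a contradiction.

The claim gives $\sum_{C\in\mathcal F}|C\setminus Z|\le nF/Q$. So at most $DF/(8n)$ members have $|C\setminus Z|>8n^2/(QD)$. Discard the at most $DF/8$ pairs $(C,A)$ with such a $C$. Also discard the pairs with $|A\setminus C|>8n/D$. By (i), there are at most $DF/8$ of these.

By (6), at least $DF/4$ pairs remain. Each satisfies
$$|A\setminus Z|\le\frac{8n^2}{QD}+\frac{8n}D\le\frac{16n^2}{QD}=w.$$
Deleting $Z$ from the sets in these pairs gives the required system. ∎

### B. Shrinking a system

**Lemma 5.** If there is a $w$-system with $G$ members and density at least $d\ge4$, then there is one with at most $4wG/d$ members and density at least $d/(2w)$.

*Proof.* Call an element *heavy* if it lies in more than $4wG/d$ members, and *light* otherwise. There are at most $d/4$ heavy elements. Discard the pairs $(C,A)$ for which $A\setminus C$ contains a heavy element. By (i), there are at most $dG/4$ of them. Then discard each pair that is the only remaining one with its upper set $A$. This removes at most $G\le dG/4$ further pairs, so at least $dG/2$ remain.

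For each remaining pair $(C,A)$ there is another, $(C',A)$. By (ii), $C\setminus C'$ is a nonempty subset of $A\setminus C'$. Hence $C$ contains a light element.

For light $x$, define
$$\mathcal G_x=\{X\setminus\{x\}:x\in X\in\mathcal G\},$$
$$\mathcal E_x=\{(C\setminus\{x\},A\setminus\{x\}):(C,A)\in\mathcal E,\ x\in C\}.$$
Whenever $\mathcal G_x$ is nonempty, this is a $w$-system with at most $4wG/d$ members. Moreover, $\sum_x|\mathcal E_x|\ge dG/2$ and $\sum_x|\mathcal G_x|\le wG$. So one of these systems has density at least $d/(2w)$. ∎

Put $\delta=1/(4k+5)$. Suppose that $N\le n^k$ and that there are at least $Nn^{1-\delta}$ covering pairs. For large $n$, Lemma 4 gives a $w$-system with $w=32kn^{2\delta}\log n$ and density at least $d_0=n^{1-\delta}/4$. Let
$$d_i=d_0/(2w)^i=n^{1-(2i+1)\delta-o(1)}.$$
For $0\le i<2k$ we have $d_i\ge4$, so Lemma 5 can be applied $2k$ times. The last system is nonempty, and therefore
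$$N\ge\prod_{i=0}^{2k-1}\frac{d_i}{4w}=n^{2k-(4k^2+4k)\delta-o(1)}=n^{k+k\delta-o(1)}.$$
This contradicts $N\le n^k$ for large $n$. Hence $\sum_C\Delta(C)<Nn^{1-\delta}$, and (2) proves Theorem 2.

## VI. Proof of Theorem 3

### A. Closed sets and the upper bound

Suppose a closed set contains all $s$-subsets of $Y$, where $|Y|\ge s$, and also an $s$-set $b$. Any $s$-set $c\subseteq Y\cup b$ is contained in $a\cup b$ for some $s$-set $a\subseteq Y$, so it too belongs to the closed set. By induction, the nonempty closed sets are exactly the families $\binom Ys$ with $|Y|\ge s$. Thus $N=\Theta(8^s)$. We write $h(Y)$ for the value of $h$ on $\binom Ys$.

Each nonempty closed set has at most $3s$ covers. These sets contribute $O(s^28^s)$ inequalities to the minimal set. The empty set contributes
$$h(a)+h(b)\ge h(a\cup b)\qquad\text{for all $s$-sets }a\ne b.\tag{7}$$
Since $\binom{3s}s=(27/4)^{s+o(s)}$, this gives the stated value of $m(\Phi_s)$.

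To replace (7), introduce a variable $y_{Y,Z}$ for each $Z\subseteq Y$ with $|Z|\le s\le|Y|$. Impose:

- $y_{Y,Z}=h(Z)$ when $|Z|=s$;
- $y_{Y,Z}\le y_{Y,Z\cup\{i\}}$ when $|Z|<s$ and $i\in Y\setminus Z$;
- $y_{Y,Z}+y_{Y,Y\setminus Z}\ge h(Y)$ when both variables are defined.

Taking $Y=a\cup b$ and $Z=a$ shows that these constraints imply (7). Conversely, every $h\in\Gamma_{\Phi_s}$ satisfies them with
$$y_{Y,Z}=\min\{h(a):Z\subseteq a\subseteq Y,\ |a|=s\}.$$
There are at most $27^s$ pairs $(Y,Z)$, so $r(\Phi_s)=O(s\,27^s)$.

### B. Entropy functions from carries

For $v\in\mathbb Z_7^{3s}$ and $Y\subseteq[3s]$, let $\rho(Y)\in\{0,\dots,6\}$ be the residue of $\sum_{i\in Y}v_i$.

**Lemma 6.** For each $v$ there is an $h_v\in\Gamma^*_{\Phi_s}$ such that, for disjoint $s$-sets $a,b$, we have $I(a;b)>0$ if and only if $\rho(a)+\rho(b)\ge7$.

*Proof.* Put $L=12\binom{3s}{2s}$ and work in $\mathbb F^{2L+12}$, where $\mathbb F$ is a large finite field. For each $2s$-set $d$, reserve a block of $12-\rho(d)$ coordinates. Take these blocks disjoint. Together they use at most $L$ coordinates.

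Let $W_Y$ be the space of vectors vanishing on the blocks of all $d\supseteq Y$. These spaces increase with $Y$, and $W_a+W_b=W_{a\cup b}$. Also $\dim W_a\ge L+12$.

Set $x_a=L+\rho(a)$. If $a,b$ are disjoint, then
$$\dim W_{a\cup b}=2L+\rho(a\cup b)\le x_a+x_b.$$
If they intersect, then $a\cup b$ lies in at least two $2s$-sets. Each block has at least six coordinates, so $\dim W_{a\cup b}\le2L\le x_a+x_b$.

For each $a$ we choose $x_a$ vectors in $W_a$. We require that they be independent and that, for $a\ne b$, the vectors of $a$ and $b$ together span $W_{a\cup b}$.

Each requirement can be met on its own. For independence, use $x_a\le\dim W_a$. For spanning, distribute the unit vectors of $W_{a\cup b}$ between $a$ and $b$. This is possible because at most $L$ of them lie only in $W_a$, at most $L$ lie only in $W_b$, and there are at most $x_a+x_b$ in all. Thus each requirement follows from the nonvanishing of a minor that is a nonzero polynomial in the chosen entries. Over a large enough field, all can be met together.

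Let $S_a$ be the span of the vectors of $a$. Let the variable $a$ be the restriction to $S_a$ of one uniformly random linear functional. If $a\ne b$ and $c\subseteq a\cup b$, then $S_c\subseteq W_{a\cup b}=S_a+S_b$. So the dependencies hold. For disjoint $a,b$,
$$I(a;b)=\big(\rho(a)+\rho(b)-\rho(a\cup b)\big)\log|\mathbb F|,$$
which is positive exactly when $\rho(a)+\rho(b)\ge7$. ∎

### C. The lower bound

The moment estimate (8) below is a case of known additive energy bounds for subsets of the cube [10], [11]. We include a proof for completeness.

**Lemma 7.** Let $v$ be uniform and let $\mathcal A$ be a nonempty family of subsets of $[3s]$. Then
$$\Pr[\rho(a)\ne0\text{ for all }a\in\mathcal A]\le6^{10}/|\mathcal A|^2.$$

*Proof.* Let $\omega$ be a primitive complex seventh root of unity, and put $F(v)=\sum_{a\in\mathcal A}\omega^{\rho(a)}$. We first show that
$$\mathbb E|F|^{10}\le|\mathcal A|^8.\tag{8}$$
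We use induction on the size of the ground set, the empty ground set being trivial. Split $\mathcal A$ according to the last element $u$, and write $F=F_0+\omega^{v_u}F_1$. Let $x,y$ be the sizes of the two subfamilies. We may assume both are positive.

The functions $\omega^{iv_u}$, $0\le i\le5$, are orthonormal. Expanding $F^5$ and applying Hölder's inequality and the induction hypothesis gives
$$\mathbb E|F|^{10}=\sum_{i=0}^5\binom5i^2\mathbb E\big[|F_0|^{10-2i}|F_1|^{2i}\big]\le x^8\sum_{i=0}^5\binom5i^2z^{8i/5},$$
where $z=y/x$. The weighted AM–GM inequality gives
$$25z^{8/5}\le8z+18z^2,\qquad100z^{16/5}\le10z^2+56z^3+35z^4.$$
For the first, use weights $\frac25,\frac35$ and $20^2\,30^3\ge25^5$. For the second, use weights $\frac3{25},\frac{14}{25},\frac8{25}$ and $(\frac56)^3(\frac{35}{32})^8\ge1$. Replacing $z$ by $1/z$ and multiplying by $z^8$ bounds the terms $i=3,4$ in the same way. The whole sum is therefore at most $(1+z)^8$, which proves (8).

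If $\rho(a)\ne0$ for all $a\in\mathcal A$, then $\sum_{\lambda=1}^6F(\lambda v)=-|\mathcal A|$. Each $\lambda v$ is uniform. By Minkowski's inequality and (8), this sum has tenth absolute moment at most $6^{10}|\mathcal A|^8$. Markov's inequality completes the proof. ∎

Let $E$ be the set of ordered pairs of disjoint $s$-sets, so that $|E|=(3s)!/(s!)^3=\Theta(27^s/s)$. Apply Proposition 1 with $\sigma_{a,b}=I(a;b)$, using $h_v$ with uniform $v$ for every pair. The residues $\rho(a)$ and $\rho(b)$ are independent and uniform, so $\gamma=3/7$.

Given a nonempty $R\subseteq E$, let $\mathcal A$ be the family of sets occurring in its pairs. Then $|R|\le|\mathcal A|^2$. If every form in $R$ is positive at $h_v$, then $\rho(a)\ne0$ for all $a\in\mathcal A$, by Lemma 6. Lemma 7 shows that (3) holds with $M=6^{10}$. Hence $r(\Phi_s)=\Omega(27^s/s)$, and Theorem 3 is proved.

## VII. Applications and Future work

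Theorem 1 limits any general method for building an entropy linear program from a list of dependencies. For no fixed $\varepsilon>0$ can such a method always produce a formulation of size $O(Nn^{2-\varepsilon})$. This remains true if the method uses non-Shannon inequalities, and if the inputs have polynomially many closed sets and left sides of bounded size, with both bounds depending on $\varepsilon$. Theorem 3 shows that auxiliary variables can still save a power of $N$ for particular structures, and that size $N^{1.58}$ cannot be achieved in general.

These lower bounds concern programs that imply every Shannon-type inequality under $\Phi$. They do not exclude smaller programs for a single objective, or after further constraints such as source independence have been imposed.

Two quantitative questions remain. The first is to close the gap between $52/k$ and $1/(4k+5)$ in Corollary 1. The second is to find the worst-case exponent of $r(\Phi)$ in terms of $N$ alone. It is at least $\log3$ by Theorem 3. It is at most 2, because a Type 1 inequality is determined by its two covers.

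## References

[1] R. W. Yeung, "A framework for linear information inequalities," *IEEE Trans. Inf. Theory*, vol. 43, 1997.

[2] S. Thakor, T. Chan and A. Grant, "A minimal set of Shannon-type inequalities for functional dependence structures," *Proc. IEEE ISIT*, 2017. arXiv:1706.03513.

[3] T. Chan, S. Thakor and A. Grant, "Minimal characterization of Shannon-type inequalities under functional dependence and full conditional independence structures," *IEEE Trans. Inf. Theory*, vol. 65, 2019.

[4] L. Guo, R. W. Yeung and X.-S. Gao, "Proving information inequalities and identities with symbolic computation," arXiv:2202.02786.

[5] R.-J. Jing, L. Guo, Y.-F. Xie and C.-M. Yuan, "Toward the minimal set of information inequalities in regenerating codes: An algebraic approach," arXiv:2611.17765.

[6] M. Yannakakis, "Expressing combinatorial optimization problems by linear programs," *J. Comput. System Sci.*, vol. 43, 1991.

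[7] S. Fiorini, V. Kaibel, K. Pashkovich and D. O. Theis, "Combinatorial bounds on nonnegative rank and extended formulations," *Discrete Math.*, vol. 313, 2013.

[8] M. Aprile, Y. Faenza, S. Fiorini, T. Huynh and M. Macchia, "Extension complexity of stable set polytopes of bipartite graphs," arXiv:1702.08741.

[9] M. Ito, A. Saito and T. Nishizeki, "Secret sharing scheme realizing general access structure," *Proc. IEEE Globecom*, 1987.

[10] D. Kane and T. Tao, "A bound on partitioning clusters," *Electron. J. Combin.*, vol. 24, 2017.

[11] J. de Dios Pont, R. Greenfeld, P. Ivanisvili and J. Madrid, "Additive energies on discrete cubes," *Discrete Analysis*, 2023.
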